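# GLOBAL LINE SEARCH BY INTERPOLATING POLYNOMIALS OF UNBOUNDED DEGREE

Claude

*Autonomous unpublished manuscript*

We study the line search that fits one polynomial to all the function values computed so far and moves to its minimizer on the search interval. One safeguard is added: if the maximum of the polynomial is extremely large compared with its minimum, the search moves to the maximizer. We prove that, in exact arithmetic and from any starting points, the best point found converges to the global minimizer of every real analytic function whose local minimum values are distinct. No condition is placed on the complex singularities. The lower limit of the fraction of evaluations spent near the minimizer is found exactly. It is a number $\Theta\in(0,1]$ determined by how far the function continues analytically. At an interior minimizer with positive second derivative, the R-order is at least $\tau^\Theta$, where $\tau$ is the golden ratio. An example shows that the condition on the local minimum values cannot be omitted.

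## Introduction

Line searches that avoid derivatives usually fit a polynomial to a few recent function values and move to one of its stationary points. Tamir [11] showed, under a regularity assumption on the errors, that the local order of this procedure rises with the degree toward $\tau=(1+5^{1/2})/2$. Cubics already reach nine tenths of the limit, so he saw little use for higher degrees. Here we examine the limiting procedure itself, in which no point is ever discarded. We shall see that it can locate the *global* minimum from an arbitrary start.

Let the search interval be $I=[0,1]$. Fix numbers $\Lambda_n\ge1$ with $\Lambda_n\to\infty$ and $\log\Lambda_n=o(n)$; for instance, $\Lambda_n=10^{100}n$ will do. Begin with any finite, nonempty list of points of $I$. Given $x_0,\dots,x_{n-1}$, let $P_n$ be the polynomial of degree less than $n$ that interpolates $f$ at these points. If

$$\max_I P_n\le \Lambda_n\bigl(1+|\min_I P_n|\bigr), \tag{1}$$

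let $y_n$ be any minimizer of $P_n$ on $I$. Otherwise let $y_n$ be any maximizer; we call this a *guard step*. The next point is any $x_n\in I$ with

$$|x_n-y_n|\le \exp(-2^n). \tag{2}$$

We call this the Cumulative Polynomial Fitting Algorithm (CPFA). The tolerance in (2) allows the points to be kept distinct, so that only function values are needed. The proofs also cover repeated points, with interpolation in Hermite's sense.

The order results of Tamir [11] and of Barzilai and Ben-Tal [1] are local. Safeguarded versions of polynomial fitting, such as those of Brent [3] and of Ghosh and Hager [5], aim at a local minimum. In global optimization, repeatedly minimizing an interpolant is a standard example of a method that can stall (Jones [6]), and convergence for all continuous functions requires dense trial points (Törn and Žilinskas [12]). Convergence theorems therefore usually rely on a prescribed sampling scheme or on a measure of uncertainty, as in Bull [4]. One can always force global convergence by inserting a dense sequence into a local search. Our question is what polynomial fitting achieves without such a device.

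The closest result we know is due to Yarotsky [14]. He proved global convergence, at a geometric rate, of the expected improvement method with Gaussian covariance, provided that $f$ is holomorphic out to a distance from $I$ greater than the length of $I$. For such functions interpolation converges whatever the nodes are, and global convergence of the CPFA is immediate. For a general analytic function, such as a barrier function with a singularity just outside $I$, interpolants at clustered nodes can diverge exponentially. This is the Runge phenomenon.

We show that the divergence corrects itself. When the polynomial predicts badly, the new point is almost always close, in a logarithmic sense, to maximizing the product of its distances from the old ones. Exact maximizers are Leja's points [7], and approximate ones were studied by Białas-Cież and Calvi [2]. In the CPFA such points are mixed, in an uncontrolled order, with points that cluster at a minimizer. We identify the resulting distribution by means of an extremal problem familiar from the theory of incomplete polynomials (see [10]).

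## Global Convergence and Convergence Order

DEFINITION. A sequence converges to $\alpha$ with *R-order at least* $p>1$ if, for every $q\in(1,p)$, its $n$th term is within $\exp(-q^n)$ of $\alpha$ for all large $n$. (The R-order is called the average order in [11].)

We write $x_n^*$ for a point among $x_0,\dots,x_{n-1}$ with the least function value. Local minimizers are taken relative to $I$ and may be endpoints.

*Assumption 1.* $f$ is real and nonconstant on $I$, and holomorphic in some neighborhood of $I$.

*Assumption 2.* $f$ takes different values at different local minimizers.

Under Assumption 1, the function $f(x)+sx$ satisfies Assumption 2 for all but countably many $s$. Indeed, away from finitely many $s$ the local minimizers $x(s)$ move analytically, and the corresponding values have the distinct derivatives $x(s)$.

For $\alpha\in I$ and $0\le\theta<1$, let $G_\theta$ be the largest subharmonic function $w$ on $\mathbb C$ that is nonpositive on $I$ and satisfies

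$$w(z)\le\log|z|+O(1)\quad(z\to\infty),\qquad w(z)\le\theta\log|z-\alpha|+O(1)\quad(z\to\alpha). \tag{3}$$

Its existence is part of Lemma 1 below. Put $L_\theta=\{G_\theta\le0\}$ and $D_\theta=\{G_\theta<0\}$. The compact sets $L_\theta$ grow with $\theta$, starting from $L_0=I$. Define

$$\Theta=\sup\{\theta\in[0,1): f\text{ extends holomorphically to a neighborhood of }L_\theta\}. \tag{4}$$

THEOREM 1. *Let Assumptions 1 and 2 hold, let $\alpha$ be the global minimizer of $f$ on $I$, and define $\Theta$ by (4). Then $\Theta>0$, and every run of the CPFA has the following properties.*

(a) *$x_n^*\to\alpha$.*

(b) *For every sufficiently small $r>0$,*
$$\liminf_{n\to\infty}\frac1n\,\#\{j<n:|x_j-\alpha|\le r\}=\Theta .$$

(c) *If $0<\alpha<1$ and $f''(\alpha)>0$, the R-order of $\{x_n^*\}$ is at least $\tau^\Theta$. More generally, if $0<\alpha<1$ and $f-f(\alpha)$ has a zero of multiplicity $\kappa$ at $\alpha$, the R-order is at least $\tau_\kappa^\Theta$, where $\tau_\kappa>1$ solves $(\kappa-1)(t^2-t)=1$.*

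*Moreover, $\Theta=1$ if and only if the Taylor series of $f$ at $\alpha$ has radius of convergence at least $\max(\alpha,1-\alpha)$.*

The numbers $\tau_\kappa$ are the limits of the local orders stated in [11], and $\tau_2=\tau$.

For an illustration take $\alpha=1/2$. With $\zeta=2z-1$, $u^2=(\zeta^2-\theta^2)/(\zeta^2-1)$ and $\operatorname{Re}u\ge0$, one has

$$G_\theta(z)=\frac12\log\left|\frac{u+1}{u-1}\right|+\frac\theta2\log\left|\frac{u-\theta}{u+\theta}\right|.$$

For $f(x)=-1/(h^2+(2x-1)^2)$ with $0<h<1$, the number $\Theta$ is found by solving $G_\theta=0$ at the poles. Rounded values follow; $h=0.2$ corresponds to Runge's function.

| $h$ | $\Theta$ | $\tau^\Theta$ |
|---|---|---|
| 0.1 | 0.150 | 1.07 |
| 0.2 | 0.295 | 1.15 |
| 0.5 | 0.667 | 1.38 |
| 0.8 | 0.911 | 1.55 |
| $\ge1$ | 1 | 1.62 |

The next two theorems explain the role of Assumption 2. Throughout, $v=\inf_n f(x_n)$.

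THEOREM 2. *Under Assumption 1 alone, in every run of the CPFA, $v$ is the value of $f$ at a local minimizer. If only one local minimizer has this value, then $v=\min_I f$.*

THEOREM 3. *There are a function satisfying Assumption 1 and a run of the CPFA, with distinct points, no guard steps and suitably broken ties, for which $v>\min_I f$.*

Theorem 3 is proved in Appendix C. We now prove Theorems 1 and 2, using only Assumption 1 until the proof of Theorem 1.

For a finite positive measure $\mu$ on $I$, write $U^\mu(z)=\int\log|z-x|\,d\mu(x)$. We use two standard facts [9], [10]. First, if $\mu_N\to\mu$ weakly, then $U^{\mu_N}\to U^\mu$ locally uniformly off $I$, and

$$\limsup U^{\mu_N}(z_N)\le U^\mu(z)\quad\text{whenever }z_N\to z. \tag{5}$$

Second, let $\|\cdot\|$ be the maximum norm on $I$. The Bernstein–Walsh inequality says that $|Q(z)|\le\|Q\|\exp(dG_0(z))$ for polynomials $Q$ of degree at most $d$. Here $G_0$ is the Green function of the complement of $I$; it is continuous and vanishes on $I$.

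The following lemma is proved in Appendix A.

LEMMA 1. *Fix $\alpha\in I$ and $0\le\theta<1$.*

(i) *$G_\theta$ exists and differs by a constant from the potential of $\theta\delta_\alpha+\lambda_\theta$, where $\lambda_\theta$ is a positive measure of mass $1-\theta$ with continuous potential. The support $S_\theta$ of $\lambda_\theta$ consists of one or two subintervals of $I$. We have $G_\theta=0$ on $S_\theta$ and $G_\theta<0$ on $(0,1)\setminus S_\theta$.*

(ii) *A subharmonic function that satisfies (3) and is nonpositive on $S_\theta$ is at most $G_\theta$.*

(iii) *For $\theta>0$, the set $D_\theta$ is open and connected and contains $\alpha$. With each of its points it contains the vertical segment from that point to the real axis.*

(iv) *The sets $L_\theta$ and $D_\theta$ increase with $\theta$. For $0<\theta'<1$ we have $D_{\theta'}=\bigcup_{\theta<\theta'}D_\theta$, and $L_\theta\subset I\cup D_{\theta'}$ whenever $\theta<\theta'$. The union of all the $D_\theta$ is the open disc with center $\alpha$ and radius $\max(\alpha,1-\alpha)$.*

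**Two kinds of steps.** Put

$$\omega_n(x)=\prod_{j<n}(x-x_j),\qquad c_n=f[x_0,\dots,x_n],\qquad R_n=1+\|P_n\|.$$

Newton's interpolation formula gives

$$P_{n+1}-P_n=c_n\omega_n,\qquad f(x)-P_n(x)=\omega_n(x)f[x_0,\dots,x_{n-1},x]. \tag{6}$$

The letter $C$ denotes constants independent of $n$. By Cauchy's estimates, divided differences of order $n\ge1$ with arguments in $I$ are at most $C^n$ in modulus. Hence $R_n\le C^n$. Markov's inequality $\|P_n'\|\le2n^2\|P_n\|$ and (2) then give $P_n(x_n)-P_n(y_n)\to0$.

The prediction error at step $n$ is

$$s_n=f(x_n)-P_n(x_n)=c_n\omega_n(x_n).$$

If (1) holds, then $|\min_I P_n|\le|s_n|+C$. In a guard step, $P_n(y_n)=\|P_n\|>\Lambda_n$ and $|s_n|\ge\|P_n\|-C$. In either case,

$$R_n\le C\Lambda_n(1+|s_n|). \tag{7}$$

Call step $n$ *refining* if $|s_n|\le1/n$ and *exploring* otherwise. We count finitely many initial steps as exploring and ignore them in estimates. Since $\Lambda_n\to\infty$, we may then assume that no guard step is refining.

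In a refining step, $f(x_n)+o(1)=\min_I P_n\le f(x_n^*)$. Since $f(x_n)\ge v$ and $f(x_n^*)\to v$, we have, along the refining steps,

$$f(x_n)\to v,\qquad \min_I P_n\to v,\qquad R_n\le e^{o(n)}. \tag{8}$$

Thus the refining points approach the finite set $Z=\{x\in I:f(x)=v\}$. We *attach* each refining point to a nearest point of $Z$. Let $a(n)$ be the number of refining steps before step $n$, and put

$$\theta_*=\liminf_{n\to\infty} a(n)/n.$$

The first task is to show that almost all exploring points nearly maximize $|\omega_n|$.

LEMMA 2. *For every $\epsilon>0$, the number of exploring steps $n<N$ with $|\omega_n(x_n)|<e^{-\epsilon N}\|\omega_n\|$ is $O(\sqrt N)$.*

PROOF. Call such a step exceptional. Since $|s_n|>1/n$, (7) gives $R_n\le e^{o(N)}|s_n|$, uniformly in $n<N$. Hence

$$|c_n|\,\|\omega_n\|\ge e^{\epsilon N}|s_n|\ge e^{\epsilon N-o(N)}R_n .$$

Let $1\le k\le\sqrt N$. By (6), $P_{n+k}-P_n=\omega_nq$, where $\deg q<k$ and $q(x_n)=c_n$. By Markov's inequality, $|\omega_n|\ge\|\omega_n\|/2$ on some interval $J\subset I$ of length $1/(4N^2)$. Chebyshev's bound for the growth of a polynomial outside an interval gives $|c_n|\le\|q\|\le(16N^2)^k\max_J|q|$. Therefore

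$$R_{n+k}+R_n\ge\tfrac12(16N^2)^{-\sqrt N}|c_n|\,\|\omega_n\|\ge e^{\epsilon N-o(N)}R_n .$$

For large $N$, this yields $R_{n+k}\ge e^{\epsilon N/2}R_n$.

Divide the indices below $N$ into blocks of length $\lfloor\sqrt N\rfloor$. Within a block, $R_n$ grows by a factor of at least $e^{\epsilon N/2}$ from each exceptional step to the next. As $1\le R_n\le C^N$, a block contains at most $1+2\epsilon^{-1}\log C$ exceptional steps. ∎

**Passage to a limit.** Choose a sequence of integers $N\to\infty$ with $a(N)/N\to\theta_*$. On $[0,1]\times I$, place mass $1/N$ at each point $(n/N,x_n)$ with $n<N$. After passing to a subsequence, these measures converge weakly to a measure $m$, and their exploring parts converge to a measure $m^e\le m$. Define

$$\mu_t(B)=m([0,t]\times B),\qquad \nu_t(B)=m^e([0,t]\times B).$$

The first marginal of $m$ is Lebesgue measure. Hence $\mu_t$ has mass $t$, and

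$$\frac1N\sum_{j<n}\delta_{x_j}\to\mu_t\quad\text{whenever }n\le N,\ n/N\to t. \tag{9}$$

The potential of the left side is $N^{-1}\log|\omega_n|$.

LEMMA 3. *If $(t,x)$ is in the support of $m^e$, then $U^{\mu_t}(x)=\max_I U^{\mu_t}$.*

PROOF. For large $N$, every neighborhood of $(t,x)$ contains at least a constant times $N$ exploring points. By Lemma 2 and a diagonal choice, there are $n=n(N)$ with $(n/N,x_n)\to(t,x)$ and $\|\omega_n\|\le e^{o(N)}|\omega_n(x_n)|$. For $\xi\in I$ and $\eta>0$, the Bernstein–Walsh inequality, (9) and (5) give

$$U^{\mu_t}(\xi)\le U^{\mu_t}(\xi+i\eta)\le\limsup\frac1N\log\|\omega_n\|+G_0(\xi+i\eta)\le U^{\mu_t}(x)+G_0(\xi+i\eta).$$

Let $\eta\to0$. ∎

Lemma 3 describes the potential at a point only at the moment when mass is placed there. Refining steps that come later can destroy the equality. Nevertheless, the whole distribution is determined at times when the refining fraction is lowest. This is the content of the next lemma, which is proved in Appendix B.

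LEMMA 4. *Let $\theta=\theta_*<1$ and $\alpha\in I$. Suppose that only $o(n)$ of the first $n$ points are refining points not attached to $\alpha$, or else that $\theta=0$. Then $\mu_1=\theta\delta_\alpha+\lambda_\theta$.*

LEMMA 5. *Under the hypotheses of Lemma 4, $f$ has no holomorphic extension to a neighborhood of $L_{\theta_*}$. In particular, $\theta_*>0$ in every run.*

PROOF. Suppose that $f$ extends to an open set $O\supset L_{\theta_*}$. Take a cycle $\Gamma$ in $O\setminus L_{\theta_*}$ with winding number one on $L_{\theta_*}$ and zero outside $O$. Hermite's formula reads

$$f(x)-P_n(x)=\frac1{2\pi i}\int_\Gamma\frac{\omega_n(x)}{\omega_n(z)}\,\frac{f(z)}{z-x}\,dz,\qquad x\in I.$$

If $n\le N$ and $n/N\to1$, then Lemma 4, (9) and (5) give

$$\limsup\frac1N\log\frac{\|\omega_n\|}{\min_\Gamma|\omega_n|}\le-\min_\Gamma G_{\theta_*}<0 .$$

So $\|f-P_n\|$ is exponentially small, and step $n$ is refining for large $N$.

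This holds along every subsequence and for every choice of $n$ with $n/N\to1$. Hence there is $\delta\in(0,1)$ such that all steps between $(1-\delta)N$ and $N$ are refining when $N$ is large. At $n=\lceil(1-\delta)N\rceil$ we obtain

$$\frac{a(n)}n\to\frac{\theta_*-\delta}{1-\delta}<\theta_*,$$

contrary to the definition of $\theta_*$. The last assertion follows because $f$ does extend to a neighborhood of $L_0=I$. ∎

**The refining points.** We next determine where these points gather and where their polynomials converge.

LEMMA 6. *Suppose that the steps attached to $\gamma\in Z$ have positive upper density. Then $P_n\to f$ on a neighborhood of $\gamma$ in $I$, along a subsequence of refining steps, and $\gamma$ is a local minimizer.*

PROOF. There are $\eta>0$ and infinitely many refining steps $n$ that are preceded by at least $\eta n$ steps attached to $\gamma$. The points attached to $\gamma$ converge to $\gamma$. For $x\in I$ with $|x-\gamma|\le r<1/2$, (6) therefore gives

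$$|f(x)-P_n(x)|\le C^n(2r)^{\eta n-O(1)}.$$

This tends to zero if $r$ is small enough. By (8), $f(x)\ge v=f(\gamma)$ for these $x$. ∎

LEMMA 7. *Suppose that $Z$ contains exactly one local minimizer $\alpha$, and let $0<\theta<\theta_*$. Then $f$ extends holomorphically to a neighborhood of $I\cup D_\theta$, and $f\ge v$ on $I\cap D_\theta$.*

PROOF. Let $n_0<n_1<\cdots$ be the refining steps. Put $Q_k=P_{n_{k+1}}-P_{n_k}$ and $d=n_{k+1}$. Then $\deg Q_k\le d$, the polynomial $\omega_{n_k}$ divides $Q_k$, and $\|Q_k\|\le e^{o(d)}$ by (8).

Choose an open disc $\Delta$ with center $\alpha$ and radius $r$ whose closure lies in $D_\theta$. By Lemma 6, the steps attached to other points of $Z$ have density zero. So, for large $k$, at least $\theta d$ zeros $x_j$ of $\omega_{n_k}$ are attached to $\alpha$ and lie within $r/2$ of it.

Form $\widetilde Q_k$ from $Q_k$ by replacing each of the corresponding factors $z-x_j$ by $z-\alpha$. The sum of the distances $|x_j-\alpha|$ is $o(d)$. Hence $|\widetilde Q_k|=e^{o(d)}|Q_k|$ uniformly outside $\Delta$, and in particular on $S_\theta$. Apply Lemma 1(ii) to $d^{-1}\log|\widetilde Q_k|-o(1)$. This gives

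$$|Q_k(z)|\le\exp\bigl(dG_\theta(z)+o(d)\bigr),\qquad z\notin\Delta .$$

Using the maximum principle inside $\Delta$, we conclude that $\sum Q_k$ converges locally uniformly on $D_\theta$. Thus $P_{n_k}$ converges there to a holomorphic function $F$.

By Lemmas 5 and 6, $F=f$ on a nondegenerate interval containing $\alpha$. Let $V\supset I$ be an open rectangle on which $f$ is holomorphic. By Lemma 1(iii), $D_\theta\cap\mathbb R$ is the projection of $D_\theta$ and so is an interval, and $D_\theta\cap V$ is connected. Hence $F=f$ on $D_\theta\cap V$, which gives the extension. Finally, $F\ge v$ on $I\cap D_\theta$ by (8). ∎

PROOF OF THEOREM 2. Since $\theta_*>0$ and $Z$ is finite, Lemma 6 shows that $Z$ contains a local minimizer. Suppose that it contains only one, say $\alpha$.

If $\theta_*=1$, Lemmas 7 and 1(iv) give $f\ge v$ on $(0,1)$.

If $\theta_*<1$, the same lemmas give $f\ge v$ on $I\cap D_{\theta_*}$, which contains $(0,1)\setminus S_{\theta_*}$. The hypothesis of Lemma 4 holds by Lemma 6. So every point of $S_{\theta_*}$ is a limit of trial points, and $f\ge v$ there as well.

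In both cases $v=\min_I f$, by continuity. ∎

PROOF OF THEOREM 1. Theorem 2 and Assumption 2 give $v=\min_I f$ and $Z=\{\alpha\}$. This proves (a).

Lemmas 7 and 1(iv) give $\Theta\ge\theta_*$. Lemma 5 gives $\Theta\le\theta_*$ when $\theta_*<1$, and this inequality is trivial when $\theta_*=1$. Hence

$$\Theta=\theta_*>0 .$$

The refining points converge to $\alpha$, so the lower limit in (b) is at least $\Theta$. If $\Theta<1$ and $r<\operatorname{dist}(\alpha,S_\Theta)$, Lemma 4 shows that the fraction in (b) tends to $\Theta$ along the integers $N$. This proves (b). The criterion for $\Theta=1$ follows from Lemma 1(iii) and (iv).

For (c), again let $n_k$ be the refining steps, so that $k\le n_k=O(k)$. Put

$$e_k=\max\{|y_{n_k}-\alpha|,\ \exp(-2^k)\}.$$

Then $e_k\le1$, $e_k\to0$ and $|x_{n_k}-\alpha|\le2e_k$. For large $k$, with $n=n_k$, the point $y=y_n$ is interior and so $P_n'(y)=0$. Differentiating (6) yields

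$$|y-\alpha|^{\kappa-1}\le C|f'(y)|\le C^n\bigl(|\omega_n'(y)|+|\omega_n(y)|\bigr).$$

Every factor $|y-x_j|$ is at most $1$, and $|y-x_{n_j}|\le3\max(e_k,e_j)$. Hence there is $B\ge1$ such that, for large $k$, either $e_k=\exp(-2^k)$ or

$$e_k^{\kappa-1}\le e^{Bk}\max_{l<k}\prod_{j<k,\ j\ne l}\max(e_k,e_j). \tag{10}$$

Since $e_k\to0$, this alternative shows that $e_k$ tends to zero faster than any geometric sequence. Fix $k_0\ge B$ such that the alternative and the bound $e_k\le e^{-2k}$ hold for $k\ge k_0$.

Write $t=\tau_\kappa$, and note that

$$\sum_{j=k_0}^{i-2}t^j=(\kappa-1)(t^i-t^{k_0+1}). \tag{11}$$

Choose $k_1>k_0+1$ such that, for all $i\ge k_1$,

$$\sum_{j=k_0}^{i-2}j\ge B(i+1)+(\kappa-1)(i+t^{k_0+1}),\qquad 2^i\ge i+t^i. \tag{12}$$

Set $\epsilon_j=\exp(-j-t^{j-k_1})$. We claim that $e_k\le\epsilon_k$ for all $k\ge k_0$. For $k\le k_1$ this follows from $e_k\le e^{-2k}$.

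Suppose that $k>k_1$ is the first failure. Then $e_k>\exp(-2^k)$, so (10) applies. Let $i\ge k_0$ be the least index with $\epsilon_i<e_k$. We have $k_1\le i\le k$, because $e_k\le e^{-2k}\le\epsilon_j$ for $k_0\le j<k_1$.

The sequence $\max(e_k,\epsilon_j)$ is nonincreasing in $j$. So the maximum in (10) is at most $\prod_{j=k_0}^{k-2}\max(e_k,\epsilon_j)$. In this product the factors with $j\le i-2$ equal $\epsilon_j$, and those with $j\ge i$ equal $e_k\le e^{-B}$. By (11) and (12),

$$e_k^{\kappa-1}\le e^{B(i+1)}\prod_{j=k_0}^{i-2}\epsilon_j\le\epsilon_i^{\kappa-1}.$$

This contradicts the choice of $i$ and proves the claim.

Finally, $f(x)-f(\alpha)$ lies between two positive multiples of $|x-\alpha|^\kappa$ on $I$. Hence

$$|x_n^*-\alpha|\le Ce_{a(n)-1}\le C\exp\bigl(-\tau_\kappa^{\,a(n)-1-k_1}\bigr).$$

Since $a(n)\ge\Theta n-o(n)$, (c) follows. ∎

We close with the limits of these results. A run of the rule that *always* minimizes $P_n$ is a run of the CPFA, for suitable $\Lambda_n$, unless $\max_I P_n/(1+|\min_I P_n|)$ grows exponentially along a subsequence. Under Assumptions 1 and 2, that rule can therefore fail only through such one-sided growth. We do not know whether it ever does.

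Analyticity cannot be replaced by infinite differentiability. Run the algorithm on $(x-\frac12)^2$ from three points, and then subtract a large smooth bump whose support avoids all the trial points. The run is unchanged. The same device is used in [13].

The theorems are asymptotic and assume exact arithmetic. They give no stopping rule, and part (c) is only a lower bound on the order.

## Appendix A. The Extremal Function

PROOF OF LEMMA 1. We use the existence and continuity theorems for weighted equilibrium measures [10, Chapter I, §§1, 4, 5], in the following form. Let $W\ge0$ be continuous on $I$ and not identically zero. Then there is a probability measure $\sigma$, with compact support in $\{W>0\}$ and with potential continuous on $\mathbb C$, such that $U^\sigma+\log W$ attains its maximum over $I$ at every point of the support.

Take $W(x)=|x-\alpha|^{\theta/(1-\theta)}$, with $W=1$ when $\theta=0$, and put $\lambda_\theta=(1-\theta)\sigma$. For a suitable constant $F$, the function

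$$G(z)=\theta\log|z-\alpha|+U^{\lambda_\theta}(z)-F$$

is nonpositive on $I$ and zero on $S_\theta$. If $\theta>0$, then $\alpha\notin S_\theta$.

Let $w$ be as in (ii). Then $w-G$ is subharmonic off $S_\theta\cup\{\alpha\}$, bounded above near $\alpha$ and $\infty$, and has nonpositive upper limits on $S_\theta$. The maximum principle gives $w\le G$. Hence $G=G_\theta$, and (ii) holds.

For $\theta=0$, the measure $\lambda_0$ is the arcsine distribution and $S_0=I$. Let $\theta>0$. On each component of $\mathbb R\setminus(S_\theta\cup\{\alpha\})$, the function $G$ is strictly concave. On the unbounded components it increases strictly toward infinity. Since $G\le0$ on $I$, no bounded component has both ends in $S_\theta$, and an unbounded component with its end in $S_\theta$ does not meet $I$.

Thus $S_\theta\cap[\alpha,1]$ is empty or is an interval $[\beta,1]$. In the first case $G<0$ on $(\alpha,1)$ by monotonicity. In the second, $G<0$ on $(\alpha,\beta)$ by strict concavity, since $G\le0$ and $G(\beta)=0$. The same argument applies to the left of $\alpha$. This proves (i).

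On a component of the bounded open set $D_\theta$ that did not contain $\alpha$, the function $G$ would be harmonic and negative with zero boundary values. This is impossible, so $D_\theta$ is connected. Also, $G(\xi+i\eta)$ increases with $|\eta|$. This proves (iii).

By maximality, $G_\theta(z)$ is nonincreasing in $\theta$. It is concave in $\theta$, because a convex combination of two extremal functions satisfies (3) for the corresponding combination of parameters. For $z\ne\alpha$ it is therefore continuous in $\theta\in(0,1)$, which gives the formula for $D_{\theta'}$. If $z\in L_\theta\setminus I$, then $G_0(z)>0\ge G_\theta(z)$, and concavity gives $G_{\theta'}(z)<0$ for $\theta'>\theta$.

Let $\rho=\max(\alpha,1-\alpha)$. Maximality gives $G_\theta(z)\ge\log(|z-\alpha|/\rho)$. For the opposite bound, let $J\subset I$ be an interval of length $\eta<\rho$ at an end of $I$ farthest from $\alpha$. The potential of the arcsine distribution of $J$ is everywhere at least $\log(\eta/4)$. Integrating $G\le0$ against that distribution gives

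$$F\ge\theta\log(\rho-\eta)+(1-\theta)\log(\eta/4).$$

Also, $U^{\lambda_\theta}(z)\le(1-\theta)\log(1+|z|)$. Letting $\theta\to1$ and then $\eta\to0$, we find that $G_\theta(z)\to\log(|z-\alpha|/\rho)$. This completes (iv). ∎

## Appendix B. The Distribution of the Exploring Points

We show that exploring mass is never added where its density already exceeds that of $\lambda_\theta$. The passage from a harmonic function to the density of its measure is a form of Loomis's converse of Fatou's theorem [8]; we include the argument.

PROOF OF LEMMA 4. Write $G=G_\theta$, $\lambda=\lambda_\theta$ and $S=S_\theta$. The hypotheses and the choice of the integers $N$ give

$$\mu_t(\{\alpha\})\ge\theta t\quad(0\le t\le1),\qquad \mu_1=\theta\delta_\alpha+\nu_1 .$$

The measures $\nu_1$ and $\lambda$ have the same mass, so it suffices to prove $\nu_1\le\lambda$.

Put $u_t=U^{\mu_t}-\max_I U^{\mu_t}$. For $t>0$, the function $u_t/t$ satisfies (3) and is nonpositive on $I$. Hence

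$$u_t\le tG\quad\text{on }\mathbb C. \tag{B.1}$$

By Lemma 3, $u_t(x)=0$ on the support of $m^e$. For $t>0$ this forces $G(x)=0$, so $x\in S\cup\{0,1\}$.

The measure $\nu_1$ has no atoms. Indeed, if $\nu_1(\{x\})>0$, let $t$ be the last time in the support of the restriction of $m^e$ to $[0,1]\times\{x\}$. Then $\mu_t$ has an atom at $x$, so $u_t(x)=-\infty$, contrary to Lemma 3.

Consequently, for $m^e$-almost every $(t,x)$, we have $t>0$, the point $x$ is interior to $S$, and $u_t(x)=0$. Fix such a pair.

Since $G$ vanishes on $S$, its restriction to the upper half-plane $H$ extends harmonically across the interior of $S$ by reflection. By Stieltjes inversion, $\lambda$ has there the continuous density $\lambda'(x)=\pi^{-1}\partial_yG(x+i0)$. Moreover,

$$r^{-1}G(x+rz)\to\pi\lambda'(x)\operatorname{Im}z\qquad(r\downarrow0) \tag{B.2}$$

locally uniformly in $H$.

By (B.1), the function $h=tG-u_t$ is nonnegative and harmonic in $H$. It has a Herglotz representation

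$$h(z)=\operatorname{Im}z\left(c+\int\frac{d\sigma(s)}{|z-s|^2}\right),\qquad c\ge0,\ \sigma\ge0 .$$

Since $u_t(x+iy)\ge u_t(x)=0$, we have $h(x+iy)\le tG(x+iy)=O(y)$. By monotone convergence, $\ell=c+\int(x-s)^{-2}d\sigma(s)$ is finite.

For fixed $z\in H$, the quantity $|x+rz-s|$ is at least a positive constant times $|x-s|$. Dominated convergence gives $r^{-1}h(x+rz)\to\ell\operatorname{Im}z$, and Harnack's inequality makes the convergence locally uniform. With (B.2),

$$r^{-1}u_t(x+rz)\to\pi d\operatorname{Im}z,\qquad d=t\lambda'(x)-\ell/\pi\le\lambda'(x).$$

Define $\mu^r(B)=r^{-1}\mu_t(x+rB)$. Differentiating the last limit with respect to $\operatorname{Im}z$ gives

$$\int\frac{\operatorname{Im}z}{|z-s|^2}\,d\mu^r(s)\to\pi d,\qquad z\in H .$$

Taking $z=i$ shows that the measures $(1+s^2)^{-1}d\mu^r(s)$ have bounded mass. Every weak limit of them on the extended real line represents the constant function $\pi d$. By uniqueness of the Herglotz representation, $\mu^r$ converges vaguely to $d$ times Lebesgue measure. Applying this to $[-1,0]$ and $[0,1]$, we obtain

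$$\mu_t(J)/|J|\to d\le\lambda'(x) \tag{B.3}$$

as intervals $J$ containing $x$ shrink to $x$.

Now fix $\epsilon>0$ and a compact interval $J_0$ interior to $S$. Partition $J_0$ into $k$ equal cells. Let $E_k$ be the set of $(t,x)\in[0,1]\times J_0$ for which the cell $J$ containing $x$ satisfies

$$\nu_t(J)\le\lambda(J)+\epsilon|J|. \tag{B.4}$$

By (B.3), $m^e$-almost every point of $[0,1]\times J_0$ belongs to $E_k$ for all large $k$.

For a fixed cell $J$, the function $t\mapsto\nu_t(J)$ is continuous and nondecreasing. So (B.4) holds precisely on an interval $[0,t_J]$, and

$$m^e(E_k)=\sum_J\nu_{t_J}(J)\le\lambda(J_0)+\epsilon .$$

Fatou's lemma gives $\nu_1(J_0)\le\lambda(J_0)+\epsilon$. Since $\epsilon$ and $J_0$ are arbitrary and $\nu_1$ is carried by the interior of $S$, it follows that $\nu_1\le\lambda$. ∎

## Appendix C. On the Assumption of Distinct Minimum Values

We construct a search that alternates, in ever longer stages, between two local minimizers of equal value. Its polynomials stay bounded but never reveal a lower region between them. We first allow repeated points and then separate them.

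PROOF OF THEOREM 3. Let $N_k=4^k$. Begin with $x_0=0$ and $x_1=\dots=x_4=1$. Stage $k\ge1$ appends copies of $0$ if $k$ is odd, and of $1$ if $k$ is even. It raises the multiplicity of that endpoint from $N_{k-1}$ to $N_{k+1}$, while the other endpoint has multiplicity $N_k$. Put $q_k=x$ for odd $k$ and $q_k=1-x$ for even $k$. Up to sign, the polynomials $\omega_n$ of stage $k$ are

$$q_k^{\,j}(1-q_k)^{N_k},\qquad N_{k-1}\le j<N_{k+1}. \tag{C.1}$$

Toss repeatedly a coin that shows heads with probability $x$. Let "type $k$" mean heads for odd $k$ and tails for even $k$. Let $X_k$ be the number of outcomes of type $k$ before the $N_k$th outcome of the other type, and let $A_k$ be the event $N_k/2\le X_k\le2N_k$.

The probability $\Pr(X_k=j)$ is a constant multiple of (C.1). On $A_k$, the $N_k$th outcome of type $k+1$ precedes the $N_{k+1}$th outcome of type $k$. So $\Pr(A_k,\ X_{k+1}=j)$ vanishes for $j<N_k$. For other $j$ this event is determined by the first $N_{k+1}+j$ tosses, and its probability is a constant multiple of $q_{k+1}^{\,j}(1-q_{k+1})^{N_{k+1}}$. Therefore

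$$h_k(x)=\Pr(A_k)-\Pr(A_k,\ X_{k+1}<N_{k+2})=\Pr(A_k,\ X_{k+1}\ge N_{k+2})$$

is a polynomial of degree less than $20N_k$ that vanishes at $0$ and $1$. The two terms in the middle expression are the parts of its Newton expansion that belong to stages $k$ and $k+1$.

On the event in the last expression, the frequency of type $k$ is at least $1/3$ at some time after $N_k$, and at most $1/5$ at time $20N_k$. One of these frequencies differs from $q_k$ by at least $1/15$. Hoeffding's inequality, summed over times from $N_k$ on, gives $\|h_k\|\le Ce^{-cN_k}$ with $c>0$. By the Bernstein–Walsh inequality, $\sum h_k$ converges uniformly in a complex neighborhood $V$ of $I$. Define

$$f=f_0+\sum_{k\ge K}h_k,\qquad f_0(x)=x(1-x)\left(x-\tfrac25\right)\left(x-\tfrac35\right).$$

For large $K$ we have $f(\frac12)<0=f(0)=f(1)$. Take the points through stage $K$ as starting points.

Suppose that step $n$ belongs to stage $k+1$, where $k\ge K$, and that $\omega_n$ has exponent $j$ in (C.1). Truncating the Newton expansions gives

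$$P_n=f_0+\sum_{K\le i<k}h_i+\Pr(A_k,\ X_{k+1}\ge j)+\Pr(A_{k+1},\ X_{k+1}<j).$$

The sum of the last two terms lies between $\Pr(A_k\cap A_{k+1})$ and $1$. By the law of large numbers, $\Pr(A_k\cap A_{k+1})\to1$ uniformly for $x\in[0.35,0.65]$. Outside that interval, $f_0(x)\ge x(1-x)/80$. Since $h_i\ge0$, a large $K$ ensures that

$$x(1-x)/80\le P_n(x)\le2,\qquad x\in I, \tag{C.2}$$

and that $\Lambda_n\ge3$, at all steps after the start. Both endpoints minimize $P_n$, and (1) holds. So the sequence is a run of the CPFA with $v=0>\min_I f$.

It remains to separate the points. Keep $\tilde x_0=0$ and $\tilde x_1=1$, and choose the $\tilde x_n\in I$ distinct with $|\tilde x_n-x_n|\le\eta\exp(-2^n)$, where $\eta>0$ is small. Let $\tilde\omega_n$ be the corresponding products. With the Newton coefficients $c_j$ of the run above, put $\widetilde P_n=\sum_{j<n}c_j\tilde\omega_j$. Since $c_0=c_1=0$, these polynomials vanish at $0$ and $1$.

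For $n\ge5$, each endpoint accounts for at least $n/5$ of the first $n$ original points, and $|c_n|\le C^n$. Hence there is $r>0$ such that the closed discs of radius $2r$ about $0$ and $1$ lie in $V$, and on them $\sum c_j\tilde\omega_j$ is dominated by one convergent geometric series for all $\eta\le r/2$. On these discs $P_n\to f$, because the limit has the same Taylor coefficients as $f$ at the centers. Also, $\widetilde P_n-P_n\to0$ there as $\eta\to0$, uniformly in $n$.

Outside the discs of radius $r$, the ratios $\phi_j=\tilde\omega_j/\omega_j$ converge to a holomorphic function $\phi=1+O(\eta)$, with $\phi_j-\phi=O(\eta\exp(-2^j))$. There

$$\widetilde P_n=\phi P_n+\sum_{j<n}c_j\omega_j(\phi_j-\phi),$$

and the last series converges absolutely, with sum $O(\eta)$ on bounded sets.

Define $\tilde f=\sum c_j\tilde\omega_j$ on the larger discs, and $\tilde f=\phi f+\sum c_j\omega_j(\phi_j-\phi)$ on the part of $V$ outside the smaller discs. The two definitions agree on the overlap. So $\tilde f$ is analytic on $I$, its interpolants at the new points are the $\widetilde P_n$, and $\tilde f(\frac12)<0$ for small $\eta$.

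The preceding estimates, together with the maximum principle on the two discs, show that $(\widetilde P_n-P_n)/(x(1-x))\to0$ as $\eta\to0$, uniformly on $I$ and in $n$. By (C.2), for small $\eta$ we have $0\le\widetilde P_n\le3$ on $I$ at all steps after the start. Thus $\{\tilde x_n\}$ is a run of the CPFA for $\tilde f$, with $y_n=x_n$ and no guard steps, and $\inf_n\tilde f(\tilde x_n)=0>\min_I\tilde f$. ∎
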